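\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\btheta}{\boldsymbol{\theta}}

\title{Error Bounds for Smoothed Quantile Regression Transfer\\ via Population Curvature: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

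\begin{abstract}
This paper gives a short, self-contained proof of the $\ell_1/\ell_2$ error bounds of Zhang and Zhu for two-step transfer learning in high-dimensional convolution-smoothed quantile regression. One Taylor expansion of the population loss and one deviation bound on a fixed $\ell_1$-ball yield a single inequality, which settles both steps. The proof uses no restricted strong convexity, no gradient bound and no cone condition, and it imports no theorem on empirical processes. It gives explicit constants and covers all smaller bandwidths, including zero.
\end{abstract}

\section{Introduction}

A small study can often be strengthened with data from larger studies of related populations. In high-dimensional regression, a standard way to do this is to fit a penalized model to the pooled data and then correct the fit on the target data. This two-step approach was developed for linear models by \citet{bastani} and \citet{li}, and for generalized linear models by \citet{tian}.

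Heavy tails and heteroscedasticity motivate the same approach for quantile regression (QR; \citealp{kb}). \citet{huang} and \citet{jin} analyzed two-step estimators based on the check loss. \citet{zz} used instead the convolution-smoothed loss of \citet{fernandes} and \citet{tan}, which is faster to minimize. Their main result, Theorem~1, bounds the $\ell_1$ and $\ell_2$ errors of the resulting Oracle-Trans-SQR estimator. \citet{qiao} also obtained bounds for smoothed QR transfer. Later work introduced different estimators to handle distribution shift \citep{bai} and to select individual source observations \citep{xing}.

We revisit the theorem of \citet{zz}. The observations $(\bx_i^{(k)},y_i^{(k)})\in\mathbb{R}^p\times\mathbb{R}$ are independent, are identically distributed within each study $k=0,\ldots,K$, and satisfy
\begin{equation}\label{eq:model}
y_i^{(k)}=(\bx_i^{(k)})^\top\bw^{(k)}+\epsilon_i^{(k)},\qquad
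\PP(\epsilon_i^{(k)}\le0\mid\bx_i^{(k)})=\tau,\qquad i=1,\ldots,n_k,
\end{equation}
for a given $\tau\in(0,1)$. Study $0$ is the target, and $\bbeta=\bw^{(0)}$ has at most $s$ nonzero entries, where $s\ge1$. The contrasts are $\bdelta^{(k)}=\bbeta-\bw^{(k)}$. The transferable set $\cA=\{k\ge1:\|\bdelta^{(k)}\|_1\le\eta\}$ is known.

\citet{zz} describe two lemmas on local restricted strong convexity (RSC) of the empirical smoothed loss as the core of their analysis. Such curvature is established within a radius of the order of the bandwidth \citep{tan}, so the bandwidth must be bounded from below as well as from above. For the unsmoothed estimator, \citet{huang} obtain the same rates under bounded covariates. They work on cone-like sets, of which the second depends on the error bound for the first step. (These comparisons rest on the statements and descriptions in the cited papers; we have not examined their supplementary proofs.)

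Our proof avoids both RSC and cones, by means of three observations.
\begin{enumerate}
\item Only the population loss needs curvature. A single Taylor expansion supplies it, together with a smoothing bias proportional to the distance from the true parameter.
\item All the randomness in a step can be controlled by one event, which bounds the deviation of the loss on a deterministic $\ell_1$-ball. This uses only the Lipschitz property of the loss and does not involve the bandwidth.
\item The two steps are the same optimization problem with different centers for the penalty. The event does not involve the center, so the dependence between the steps costs nothing.
\end{enumerate}

The ingredients are classical. The closest precursor is the analysis of the Lasso with Lipschitz loss by \citet{vdg}; see also \citet[Chapter~6]{bvdg}. From it we take the use of population curvature and the localization to an $\ell_1$-ball by convexity. The argument of \citet{vdg} relies on bounded features and Bousquet's concentration inequality, and it has neither a smoothing bias nor a random center. The quadratic-then-linear lower bound on the population loss, and the use of contraction inside an exponential moment, follow \citet{bc}. The contraction inequality is due to \citet[Theorem~4.12]{lt}; we prove the case needed, without claiming novelty for it. Our contribution is to reduce the whole two-step theorem to one inequality, \eqref{eq:basic}, with an elementary derivation.

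Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:theory} states a finite-sample bound and, as a corollary, the theorem of \citet{zz}. Section~\ref{sec:disc} discusses the scope of the argument. All proofs are in Appendix~\ref{sec:proofs}.

We close with notation. For a vector $\bu$ and an index set $S$, $\bu_S$ is the restriction of $\bu$ to $S$. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum. The relation $a_n\lesssim b_n$ means $a_n\le Cb_n$ for a constant $C$, and $a_n\asymp b_n$ means that this holds in both directions. Finally, $n_\cA=\sum_{k\in\cA}n_k$, $N=n_\cA+n_0$ and $\alpha_k=n_k/N$.

\section{Methodology}\label{sec:method}

\subsection{Smoothed QR basics}

Let $\rho_\tau(t)=t(\tau-\mathbf{I}\{t\le0\})$ be the check loss, and let $U$ be a random variable whose density is the smoothing kernel. The smoothed loss with bandwidth $h\ge0$ is
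\[
\ell_h(t)=\E\rho_\tau(t+hU).
\]
As an average of translates of $\rho_\tau$, it is nonnegative, convex and $1$-Lipschitz. The choice $h=0$ gives ordinary QR.

\subsection{The two-step estimator}

Given penalties $\lambda_{\bw},\lambda_{\bdelta}>0$ and bandwidths $h_{\bw},h_{\bdelta}\ge0$, Oracle-Trans-SQR performs a transferring step and then a debiasing step:
\begin{align}
\hat\bw&\in\operatorname*{argmin}_{\bw\in\mathbb{R}^p}\Big\{\frac1N\sum_{k\in\cA\cup\{0\}}\sum_{i=1}^{n_k}\ell_{h_{\bw}}\big(y_i^{(k)}-\bw^\top\bx_i^{(k)}\big)+\lambda_{\bw}\|\bw\|_1\Big\},\label{eq:step1}\\
\hat\bbeta&\in\operatorname*{argmin}_{\bw\in\mathbb{R}^p}\Big\{\frac1{n_0}\sum_{i=1}^{n_0}\ell_{h_{\bdelta}}\big(y_i^{(0)}-\bw^\top\bx_i^{(0)}\big)+\lambda_{\bdelta}\|\bw-\hat\bw\|_1\Big\}.\label{eq:step2}
\end{align}
This is Algorithm~1 of \citet{zz}, with the second step written in terms of $\hat\bbeta$ rather than the correction $\hat\bbeta-\hat\bw$. Our bounds hold for every choice of minimizers.

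Let $F_k$ and $f_k$ be the conditional distribution function and density of $\epsilon^{(k)}$ given $\bx^{(k)}$. As in \citet{zz}, the pooled parameter $\bw^\cA$ is defined by
\begin{equation}\label{eq:moment}
\sum_{k\in\cA\cup\{0\}}\alpha_k\E\big[\{F_k(\bd_k^\top\bx^{(k)})-\tau\}\bx^{(k)}\big]=\boldsymbol0,
\qquad \bd_k=\bw^\cA-\bw^{(k)},
\end{equation}
and the associated matrices are
\[
\bM_k=\E\Big[\bx^{(k)}(\bx^{(k)})^\top\int_0^1f_k(t\,\bd_k^\top\bx^{(k)})\,\mathrm{d}t\Big],
\qquad \bM_\cA=\sum_{k\in\cA\cup\{0\}}\alpha_k\bM_k.
\]

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Regularity conditions}

The following conditions are imposed for $k\in\cA\cup\{0\}$.

\begin{condition}\label{c:density}
There are constants $l_0,f_l,b_0>0$ such that, almost surely, $f_k$ is $l_0$-Lipschitz on $\mathbb{R}$ and $f_k\ge f_l$ on $[-b_0,b_0]$.
\end{condition}

\begin{condition}\label{c:kernel}
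The variable $U$ is symmetric about zero, and $\kappa_2=\E U^2<\infty$.
\end{condition}

\begin{condition}\label{c:design}
There are constants $v_1,\gamma_p>0$ such that, for all unit vectors $\bu$ and all $t\ge0$,
\[
\PP(|\bu^\top\bx^{(k)}|\ge v_1t)\le2e^{-t^2/2},\qquad \E(\bu^\top\bx^{(k)})^2\ge\gamma_p.
\]
\end{condition}

\begin{condition}\label{c:M}
There is a constant $c_M$ such that $\|\bM_\cA^{-1}\bM_k\|_1\le c_M$ whenever $k\in\cA$.
\end{condition}

\begin{condition}\label{c:shift}
There are numbers $B_k$ with $\|\bx^{(k)}\|_\infty\le B_k$ almost surely and $B_k\|\bd_k\|_1\le b_0$.
\end{condition}

\begin{remark}
Each condition is implied by the one with the same number in \citet{zz}. In particular, the kernel need not be positive near zero or have higher moments. The $B_k$ may grow with $p$ and do not enter the bounds.
\end{remark}

\subsection{Estimation error bounds}

Let $\mu_j=\sup_k\sup_{\|\bu\|_2=1}\E|\bu^\top\bx^{(k)}|^j$, which Condition~\ref{c:design} bounds in terms of $v_1$ and $j$. Define
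\[
a=\frac{f_l\gamma_p}{3},\qquad b=\frac{l_0\kappa_2\mu_1}{2},\qquad r=\frac{3a}{l_0\mu_3},\qquad q(t)=a\,t\,(t\wedge r).
\]
Here $a$ measures curvature, $b$ measures smoothing bias, and $r$ is the radius of quadratic growth. None of them depends on the bandwidth. Let $\Theta(s,\eta)$ be the set of coefficients with $\|\bbeta\|_0\le s$ and $\max_{k\in\cA}\|\bdelta^{(k)}\|_1\le\eta$.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{c:density}--\ref{c:shift}. Put
\[
\omega=2\sqrt s\,\lambda_{\bw}+bh_{\bw}^2,\qquad R=\frac{\omega^2}{2a\lambda_{\bw}}+4c_M\eta,
\]
and suppose that
\begin{equation}\label{eq:tuning}
\lambda_{\bw}\ge32v_1\sqrt{\frac{\log p}{N}},\qquad
\lambda_{\bdelta}\ge\Big(32v_1\sqrt{\frac{\log p}{n_0}}\Big)\vee2bh_{\bdelta}^2,\qquad
\omega\le ar.
\end{equation}
Then, at every point of $\Theta(s,\eta)$, with probability at least $1-4/p$,
\[
\|\hat\bbeta-\bbeta\|_1\le10R\qquad\text{and}\qquad q(\|\hat\bbeta-\bbeta\|_2)\le5\lambda_{\bdelta}R.
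\]
\end{theorem}

\begin{corollary}[Theorem~1 of Zhang and Zhu]\label{cor:zz}
Assume Conditions~\ref{c:density}--\ref{c:shift}, $n_0\gtrsim\log p$, $n_\cA\gtrsim s^2\log p$ and $\eta=O(1)$. Take
\[
\lambda_{\bw}\asymp\sqrt{\frac{\log p}{N}},\quad
\lambda_{\bdelta}\asymp\sqrt{\frac{\log p}{n_0}},\quad
h_{\bw}\lesssim\Big(\frac{s\log p}{N}\Big)^{1/4},\quad
h_{\bdelta}\lesssim\Big(\frac{\log p}{n_0}\Big)^{1/4},
\]
with sufficiently large constants in the lower bounds on $\lambda_{\bw}$, $\lambda_{\bdelta}$ and $n_\cA$. Then, uniformly over $\Theta(s,\eta)$, with probability at least $1-4\exp(-\log p)$,
\begin{align*}
\|\hat\bbeta-\bbeta\|_1&\lesssim s\Big(\frac{\log p}{n_\cA+n_0}\Big)^{1/2}+\eta,\\
\|\hat\bbeta-\bbeta\|_2&\lesssim\Big(\frac{\log p}{n_0}\Big)^{1/4}\Big\{\sqrt s\Big(\frac{\log p}{n_\cA+n_0}\Big)^{1/4}+\sqrt\eta\Big\}.
\end{align*}
\end{corollary}

\begin{remark}
\citet{zz} take the bandwidths to be exactly of the displayed orders. Corollary~\ref{cor:zz} also allows all smaller ones. At $h_{\bw}=h_{\bdelta}=0$ it gives the rates that \citet[Theorem~2.2]{huang} obtained for the unsmoothed estimator. With the same tuning, Theorem~\ref{thm:main} requires only $N\gtrsim s\log p$.
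\end{remark}

\begin{remark}
The requirement of sufficiently large constants is implicit in \citet{zz}, and \eqref{eq:tuning} makes it explicit. For the penalties it is the usual Lasso requirement. For the sample size it cannot be dropped, as the following example shows. Take $s=1$, $\eta=0$, $\tau=1/2$, standard normal errors, independent random signs as covariates, and $n_0=n_\cA=\lfloor\frac14\log_2p\rfloor$. The pooled design has at most $\sqrt p$ distinct columns. Fix the design and the errors, and let $\bbeta$ range over $T$ times the $p$ coordinate vectors. The data then take at most $\sqrt p$ values, and each resulting estimate is at $\ell_1$-distance less than $T$ from at most one candidate. By averaging, any estimator has error at least $T$ with probability at least $1-p^{-1/2}$ at some candidate. Here $T$ is arbitrary.
\end{remark}

\section{Discussion}\label{sec:disc}

We have shown that the error bounds for smoothed QR transfer follow from convexity, the Lipschitz property and population curvature. Smoothing enters only through a bias term. As far as these rates are concerned, the bandwidths can therefore be chosen on computational grounds anywhere below the stated orders.

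The estimator is unchanged, so we refer to \citet{zz} for numerical studies. We have not revisited their results on source detection and distributed computation. The distributed method compares the gradients of two empirical losses, so a treatment in the present style would need a further idea.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{A common form for the two steps}

Each of \eqref{eq:step1} and \eqref{eq:step2} computes a minimizer $\hat\btheta$ of
\begin{equation}\label{eq:generic}
\bw\mapsto\frac1n\sum_{i=1}^n\ell_h(y_i-\bx_i^\top\bw)+\lambda\|\bw-\bz\|_1
\end{equation}
from independent observations. We compare $\hat\btheta$ with a deterministic vector $\btheta$, as follows.
\begin{center}
\begin{tabular}{lccccc}
\hline
Step & Sample & $(\lambda,h)$ & $\bz$ & $\hat\btheta$ & $\btheta$\\
\hline
Transferring & pooled, $n=N$ & $(\lambda_{\bw},h_{\bw})$ & $\boldsymbol0$ & $\hat\bw$ & $\bw^\cA$\\
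Debiasing & target, $n=n_0$ & $(\lambda_{\bdelta},h_{\bdelta})$ & $\hat\bw$ & $\hat\bbeta$ & $\bbeta$\\
\hline
\end{tabular}
\end{center}
Let $e_i=y_i-\bx_i^\top\btheta$, with conditional distribution function $G_i$ and density $g_i$ given $\bx_i$. In both steps $g_i$ is $l_0$-Lipschitz, and
\begin{equation}\label{eq:facts}
\sum_{i=1}^n\E[\{G_i(0)-\tau\}\bx_i]=\boldsymbol0,\qquad g_i(0)\ge f_l.
\end{equation}
In the debiasing step $G_i=F_0$, so \eqref{eq:facts} follows from \eqref{eq:model} and Condition~\ref{c:density}. In the transferring step, an observation from study $k$ has $G_i(t)=F_k(t+\bd_k^\top\bx_i)$. The first claim is then \eqref{eq:moment}. The second holds because $|\bd_k^\top\bx_i|\le b_0$ by Condition~\ref{c:shift}.

Define
\[
\phi_i(t)=\ell_h(e_i-t)-\ell_h(e_i),\qquad
\widehat D(\bu)=\frac1n\sum_{i=1}^n\phi_i(\bx_i^\top\bu),\qquad D(\bu)=\E\widehat D(\bu).
\]
Each $\phi_i$ is convex and $1$-Lipschitz, with $\phi_i(0)=0$. Hence $D$ is finite and convex, and $D(\boldsymbol0)=0$. Note that $\widehat D$ does not involve $\bz$.

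\subsection{Two lemmas}

\begin{lemma}\label{lem:pop}
For every $\bu\in\mathbb{R}^p$, $\;D(\bu)\ge q(\|\bu\|_2)-bh^2\|\bu\|_2$.
\end{lemma}

\begin{proof}
The identity $\rho_\tau(e-t)-\rho_\tau(e)=\int_0^t(\mathbf{I}\{e\le v\}-\tau)\,\mathrm{d}v$ (cf.\ \citealp{knight}) gives
\[
\E[\phi_i(t)\mid\bx_i]=\int_0^t\{\E_UG_i(v-hU)-\tau\}\,\mathrm{d}v.
\]
Since $g_i$ is $l_0$-Lipschitz and $\E U=0$, Taylor's formula gives
\[
|\E_UG_i(v-hU)-G_i(0)-g_i(0)v|\le\tfrac12l_0\E(v-hU)^2=\tfrac12l_0(v^2+\kappa_2h^2).
\]
Therefore, for $t$ of either sign,
\[
\E[\phi_i(t)\mid\bx_i]\ge\{G_i(0)-\tau\}t+\tfrac12f_lt^2-\tfrac16l_0|t|^3-\tfrac12l_0\kappa_2h^2|t|.
\]
Put $t=\bx_i^\top\bu$, take expectations and average over $i$. The linear term vanishes by \eqref{eq:facts}, so
\[
D(\bu)\ge\frac{3a}{2}\|\bu\|_2^2-\frac{a}{2r}\|\bu\|_2^3-bh^2\|\bu\|_2.
\]
This proves the lemma when $\|\bu\|_2\le r$. When $\|\bu\|_2>r$, convexity gives
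\[
D(\bu)\ge\frac{\|\bu\|_2}{r}D\Big(\frac{r\bu}{\|\bu\|_2}\Big)\ge(ar-bh^2)\|\bu\|_2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dev}
For each fixed $L>0$, with probability at least $1-2/p$,
\[
\sup_{\|\bu\|_1\le L}\{D(\bu)-\widehat D(\bu)\}\le8v_1L\sqrt{\frac{\log p}{n}}.
\]
\end{lemma}

\begin{proof}
Let $Z$ be $n$ times the left side, and fix $t>0$. All suprema below are over the $\ell_1$-ball of radius $L$.

\emph{Symmetrization.} Write $\xi_i(\bu)=\phi_i(\bx_i^\top\bu)$. Let $\xi_i'$ be independent copies and $\sigma_i$ independent random signs. Jensen's inequality, the symmetry of $\xi_i'-\xi_i$ and the Cauchy--Schwarz inequality give
\[
\E e^{tZ}\le\E\exp\Big(t\sup_{\bu}\sum_i\sigma_i\{\xi_i'(\bu)-\xi_i(\bu)\}\Big)
\le\E\exp\Big(2t\sup_{\bu}\sum_i\sigma_i\xi_i(\bu)\Big).
\]

\emph{Contraction.} We replace $\xi_i(\bu)$ by $\bx_i^\top\bu$, one index at a time. Condition on everything except $\sigma_i$, and let $A(\bu)$ be the current sum of the other $n-1$ terms. Put
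\[
X_\pm=\sup_{\bu}\{A(\bu)\pm\xi_i(\bu)\},\qquad Y_\pm=\sup_{\bu}\{A(\bu)\pm\bx_i^\top\bu\}.
\]
Because $\phi_i$ is $1$-Lipschitz and vanishes at zero,
\begin{align*}
X_+\vee X_-&\le\sup_{\bu}\{A(\bu)+|\bx_i^\top\bu|\}=Y_+\vee Y_-,\\
X_++X_-&\le\sup_{\bu,\bu'}\{A(\bu)+A(\bu')+|\bx_i^\top(\bu-\bu')|\}=Y_++Y_-,
\end{align*}
where the last equality uses the symmetry in $\bu$ and $\bu'$. For two numbers with maximum $m$ and sum $c$, the quantity $e^{2tm}+e^{2t(c-m)}$ is increasing in $c$ and in $m\ge c/2$. Thus $e^{2tX_+}+e^{2tX_-}\le e^{2tY_+}+e^{2tY_-}$, and the replacement does not decrease the expectation. After $n$ replacements,
\[
\E e^{tZ}\le\E\exp\Big(2tL\Big\|\sum_i\sigma_i\bx_i\Big\|_\infty\Big)\le2\sum_{j=1}^p\prod_{i=1}^n\E\cosh(2tLx_{ij}).
\]

\emph{Tail bound.} Integrating the tail in Condition~\ref{c:design} gives $\E x_{ij}^{2m}\le2^{m+1}m!\,v_1^{2m}$ for integers $m\ge1$. Since $(2m)!\ge2^m(m!)^2$, for every real $y$ we have
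\[
\E\cosh(yx_{ij})\le1+2\sum_{m\ge1}\frac{(v_1y)^{2m}}{m!}\le e^{2v_1^2y^2}.
\]
Hence $\E e^{tZ}\le2p\exp(8nv_1^2L^2t^2)$. For $t=\sqrt{\log p/n}/(2v_1L)$ this bound equals $2p^3$, and Markov's inequality gives
\[
\PP\big(Z>8v_1L\sqrt{n\log p}\big)\le2p^3\cdot p^{-4}=2/p.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:dev} with $L=R$ in the transferring step and with $L=12R$ in the debiasing step. Both events hold with probability at least $1-4/p$. On their intersection the argument is deterministic.

\medskip\noindent\emph{The basic inequality.} In either step, let $\bu$ be the error $\hat\btheta-\btheta$, scaled down to have $\ell_1$-norm $L$ if its norm exceeds $L$. Thus
\begin{equation}\label{eq:interior}
\|\bu\|_1<L\quad\Longrightarrow\quad\bu=\hat\btheta-\btheta.
\end{equation}
The convex objective \eqref{eq:generic} is no larger at $\btheta+\bu$ than at $\btheta$, that is,
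\[
\widehat D(\bu)+\lambda(\|\btheta-\bz+\bu\|_1-\|\btheta-\bz\|_1)\le0.
\]
By the two lemmas and \eqref{eq:tuning}, $\widehat D(\bu)\ge q(\|\bu\|_2)-bh^2\|\bu\|_2-\lambda L/4$. For any index set $S$, the triangle inequality on $S$ and on $S^c$ gives
\[
\|\btheta-\bz+\bu\|_1-\|\btheta-\bz\|_1\ge\|\bu\|_1-2\|\bu_S\|_1-2\|(\btheta-\bz)_{S^c}\|_1.
\]
Combining these with $\|\bu_S\|_1\le\sqrt{|S|}\,\|\bu\|_2$, we obtain
\begin{equation}\label{eq:basic}
q(\|\bu\|_2)+\lambda\|\bu\|_1\le\big(2\lambda\sqrt{|S|}+bh^2\big)\|\bu\|_2+2\lambda\|(\btheta-\bz)_{S^c}\|_1+\frac{\lambda L}{4}.
\end{equation}

\medskip\noindent\emph{Transferring step.} Since $F_k(0)=\tau$, equation \eqref{eq:moment} says that $\sum_k\alpha_k\bM_k\bd_k=\boldsymbol0$. As in \citet{zz}, this gives $\bbeta-\bw^\cA=\sum_{k\in\cA}\alpha_k\bM_\cA^{-1}\bM_k\bdelta^{(k)}$. By Condition~\ref{c:M},
\[
\|\bbeta-\bw^\cA\|_1\le c_M\eta.
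\]
Use \eqref{eq:basic} with $S$ the support of $\bbeta$. Then $\|(\btheta-\bz)_{S^c}\|_1\le c_M\eta$, and the coefficient of $\|\bu\|_2$ is at most $\omega$. Moreover, $\omega t-q(t)\le\omega^2/(4a)$ for all $t\ge0$: for $t\le r$ complete the square, and for $t>r$ use $\omega\le ar$. Hence
\[
\|\bu\|_1\le\frac{\omega^2}{4a\lambda_{\bw}}+2c_M\eta+\frac R4=\frac{3R}{4}<L.
\]
By \eqref{eq:interior}, $\bu=\hat\bw-\bw^\cA$. Therefore $\|\hat\bw-\bbeta\|_1\le3R/4+c_M\eta\le R$.

\medskip\noindent\emph{Debiasing step.} Use \eqref{eq:basic} with $S=\varnothing$. Now $\|\btheta-\bz\|_1=\|\bbeta-\hat\bw\|_1\le R$, and $bh_{\bdelta}^2\|\bu\|_2\le\lambda_{\bdelta}\|\bu\|_1/2$ by \eqref{eq:tuning}. Hence
\[
q(\|\bu\|_2)+\frac{\lambda_{\bdelta}}{2}\|\bu\|_1\le2\lambda_{\bdelta}R+3\lambda_{\bdelta}R=5\lambda_{\bdelta}R.
\]
In particular $\|\bu\|_1\le10R<L$, so $\bu=\hat\bbeta-\bbeta$ by \eqref{eq:interior}. The last display contains both assertions of the theorem.\qed

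\subsection{Proof of Corollary~\ref{cor:zz}}

Since $h_{\bdelta}^2\lesssim\sqrt{\log p/n_0}$, the first two requirements in \eqref{eq:tuning} hold once the constants in the penalties are large enough. Next, $\omega\lesssim\sqrt{s\log p/N}$, so the third holds once the constant in $n_\cA\gtrsim s^2\log p$ is large enough. Theorem~\ref{thm:main} therefore applies with
\[
R\lesssim s\sqrt{\log p/N}+\eta,
\]
which gives the $\ell_1$ bound. The assumptions on $n_0$, $n_\cA$ and $\eta$ imply $\lambda_{\bdelta}R=O(1)$. Inverting $q$, we get
\[
\|\hat\bbeta-\bbeta\|_2\le\sqrt{\frac{5\lambda_{\bdelta}R}{a}}\vee\frac{5\lambda_{\bdelta}R}{ar}
\lesssim\sqrt{\lambda_{\bdelta}R}
\lesssim\Big(\frac{\log p}{n_0}\Big)^{1/4}\Big\{\sqrt s\Big(\frac{\log p}{N}\Big)^{1/4}+\sqrt\eta\Big\}.
\]
No constant depends on the point of $\Theta(s,\eta)$.\qed

\end{document}
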